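# Every nonconstant DC function on a Hadamard manifold of dimension at least four has a decomposition for which the inexact proximal point algorithm needs summable errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Souza and Oliveira proved that, under summable tolerances, bounded sequences of their $\epsilon$-subgradient proximal point algorithm for a DC function $f=g-h$ on a Hadamard manifold have convergent values and critical cluster points. It is shown that, in dimension at least four, summability cannot be weakened for any nonconstant real-valued DC function. Each such function has a decomposition for which, given any positive nonsummable tolerances, some bounded sequence allowed by the algorithm violates both conclusions. If $f$ is $C^2$, the decomposition can be chosen so that the iterates can be steered between any two points of a prescribed compact connected set free of stationary points. The dimension is sharp: in dimension at most three, if $f$ is convex or $C^3$, vanishing tolerances suffice for every decomposition. The proximal parameters are always bounded above and away from zero.

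**Keywords** DC functions · proximal point algorithm · inexact methods · Morse–Sard theorem · Hadamard manifolds

**Mathematics Subject Classification** 90C26 · 49J52 · 58K05

## 1 Introduction

The proximal point algorithm of Martinet [1] has been analyzed under summable errors since the work of Rockafellar [2]. Ferreira and Oliveira [3] carried it to Hadamard manifolds. For the problem

$$\min_{x\in M} f(x)=g(x)-h(x),\qquad g,h:M\to\mathbb R\ \text{convex},\tag{1}$$

a Euclidean proximal method is due to Sun, Sampaio and Candido [4], and an approximate version to Moudafi and Maingé [5]. Souza and Oliveira [6] treated (1) on Hadamard manifolds. Later work on Riemannian and inexact DC methods includes [7]–[9].

Algorithm IDCPPA-1 of [6] uses $\epsilon_k$-subgradients. By [6, Theorem 5], if $\sum\epsilon_k<\infty$ and the iterates are bounded, then $f(x^k)$ converges and every cluster point lies in the critical set

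$$S=S(g,h)=\{x:\partial g(x)\cap\partial h(x)\neq\emptyset\}.$$

One might expect $\epsilon_k\to0$ to be enough when $f$ is well behaved. For gradient-type methods, vanishing errors are harmless under Sard-type or semialgebraic assumptions on the objective (see [10]–[12]). The counterexamples known to us rest on specially built objectives which, like Whitney's function [13], are nonconstant on an arc of stationary points; see Hurley [14] and Ríos-Zertuche [15]. In [15] a subgradient sequence climbs a fractal arc and falls back through regular points, and we borrow this pattern.

The set $S$, however, depends on the decomposition (see, e.g., [16]). We show that this dependence alone rules out any weakening of summability.

- If $\dim M\ge4$, **every** nonconstant DC function has a decomposition for which both conclusions of [6, Theorem 5] can fail under **every** positive nonsummable sequence of tolerances (Theorem 2). So smoothness, strong convexity or a Łojasiewicz inequality for $f$ does not help.
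- If moreover $f$ is $C^2$, a suitable decomposition allows the iterates to be steered exactly between the points of a given compact connected set on which $\nabla f\ne0$ (Theorem 3).
- If $\dim M\le3$ and $f$ is convex or $C^3$, then $\epsilon_k\to0$ suffices for bounded sequences, whatever the decomposition (Theorem 4).

The negative results are worst-case statements: we construct the decomposition, and we select the subgradients among those that the algorithm permits. The nearest Sard-type results are the theorem for DC functions on the plane [17] and the results of Ferry [18] and Fu [19] on distance functions, where the threshold also lies between dimensions three and four. They concern the function itself rather than its decompositions.

Sections 2 and 3 contain the geometric and convex-analytic tools. Section 4 studies single steps of the algorithm. The negative results are proved in Sect. 5 and the positive one in Sect. 6. Section 7 gives an example.

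## 2 Basic Concepts

Throughout, $M$ is an $n$-dimensional Hadamard manifold (see [20]). We write $\log_x=\exp_x^{-1}$, denote gradients by $\nabla$, and put $t_+=\max\{t,0\}$. Fix $o\in M$ and let $\rho=\frac12d^2(\cdot,o)$. This function is smooth, and its Hessian dominates the metric. Triangle comparison gives

$$\langle\log_xy,\log_xx'\rangle+\langle\log_{x'}y,\log_{x'}x\rangle\ge d^2(x,x').\tag{2}$$

Being diffeomorphic to $\mathbb R^n$, $M$ has a global smooth orthonormal frame. We use it to identify all tangent spaces with $\mathbb R^n$. The letter $C$ denotes positive constants that may change from line to line.

**Proposition 1** *For each closed ball $B$ there is $C_B$ such that, for all $x,x'\in B$ and $z\in M$,*

$$|\log_xz-\log_xx'-\log_{x'}z|\le C_B\,d(x,x')\,d(x',z).\tag{3}$$

*In particular,*

$$|\log_xz-\log_{x'}z|\le(1+C_B\,d(x',z))\,d(x,x').\tag{4}$$

*Proof* The vector in (3) is smooth in $(x,x',z)$ and vanishes when $x=x'$ and when $z=x'$. This settles the compact range $d(x',z)\le2+\operatorname{diam}B$.

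For the remaining $z$, take $y\in B$ and let $z'$ be the point at distance one from $y$ on the geodesic to $z$. The function $d(\cdot,z')+d(z',z)$ touches the convex function $d(\cdot,z)$ from above at $y$. Hence the Hessian of $d(\cdot,z)$ is bounded on $B$, uniformly in $z$. So the field $y\mapsto\log_yz=-d(y,z)\nabla d(\cdot,z)(y)$ is Lipschitz on $B$ with constant $Cd(x',z)$, and (3) follows. □

We use the following result of Assouad [21, Proposition 4.4].

**Theorem 1** *There is a curve $\gamma:[0,1]\to\mathbb R^3$ such that*

$$C^{-1}|t-s|\le|\gamma(t)-\gamma(s)|^2\le C|t-s|\qquad\text{for all }s,t.\tag{5}$$

This curve suffices for smooth objectives. For nonsmooth ones we need a Hölder exponent above $1/2$. We obtain it by deforming $\gamma$ into a smoother curve of points and a rougher curve of slopes. The proof uses Littlewood–Paley theory [22, Chap. 2]. Splitting an integral into dyadic blocks in this way is familiar from pathwise integration [23].

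**Proposition 2** *There are $\kappa\in(\frac12,1)$, curves $\xi,\eta:[0,1]\to\mathbb R^3$ that are Hölder continuous with exponents $\kappa$ and $1-\kappa$ respectively, and a continuous function $P$, such that*

$$P(t)-P(s)-\eta(s)\cdot(\xi(t)-\xi(s))\ge|t-s|\qquad\text{for all }s,t.\tag{6}$$

*Proof* Extend $\gamma$ to a $2\pi$-periodic $\frac12$-Hölder map and subtract its mean. Let $\chi$ be a real, even, smooth function supported in $\frac12\le|k|\le2$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}k)=1$ for $k\neq0$. Put $\gamma_j(t)=\sum_k\chi(2^{-j}k)\hat\gamma(k)e^{ikt}$. Then

$$\gamma=\sum_{j\ge0}\gamma_j,\qquad\|\gamma_j\|_\infty\le C2^{-j/2},\qquad\|\gamma_j'\|_\infty\le C2^{j/2}.$$

We claim that $\gamma_m\cdot\gamma_j'$ has a real primitive $P_{mj}$ with $\|P_{mj}\|_\infty\le C2^{-(m+j)/2}$. If $|m-j|\ge3$, all frequencies of the product are comparable to $2^{\max\{m,j\}}$, and the claim follows from Bernstein's inequality for an annulus.

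If $|m-j|\le2$, let $u=\sum_{|q-j|\le3}\gamma_q$ and

$$\beta(k,l)=\frac{l\,\chi(2^{j-m}k)\chi(l)+k\,\chi(2^{j-m}l)\chi(k)}{2(k+l)}.$$

Since $\chi$ is even, the numerator vanishes on $k+l=0$. So $\beta$ is one of five fixed real, even functions in $C_c^\infty(\mathbb R^2)$. Symmetrizing in $k,l$ shows that a primitive is

$$\begin{aligned}P_{mj}(t)&=\sum_{k,l}\beta(2^{-j}k,2^{-j}l)\,\hat u(k)\cdot\hat u(l)\,e^{i(k+l)t}\\&=\iint\check\beta(r,r')\,u(t-2^{-j}r)\cdot u(t-2^{-j}r')\,dr\,dr'.\end{aligned}$$

Here the dot product is bilinear and $\check\beta\in L^1$ is the inverse Fourier transform of $\beta$. Thus $\|P_{mj}\|_\infty\le C\|u\|_\infty^2\le C2^{-j}$, which proves the claim.

For complex $\theta$ with $|\theta|\le\frac14$, define

$$\xi_\theta=\sum_j2^{-\theta j}\gamma_j,\qquad\eta_\theta=\sum_m2^{\theta m}\gamma_m,\qquad P_\theta=\sum_{m,j}2^{\theta(m-j)}P_{mj}.$$

Fix $s,t\in[0,1]$ and put $\tau=|t-s|$. For these data the left side of (6) is $D(\theta)=\sum_{m,j}2^{\theta(m-j)}D_{mj}$, where

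$$D_{mj}=\int_s^t(\gamma_m(r)-\gamma_m(s))\cdot\gamma_j'(r)\,dr=\int_s^t(\gamma_j(t)-\gamma_j(r))\cdot\gamma_m'(r)\,dr.$$

We have

$$|D_{mj}|\le C\,2^{-(m+j)/2}\min\{1,2^m\tau\}\min\{1,2^j\tau\}.$$

To see this, use the first integral if $2^j\tau\le1$, the second if $2^m\tau\le1$, and the claim otherwise. Summation gives

$$|D(\theta)|\le C\tau^{1/2-\operatorname{Re}\theta}\,\tau^{1/2+\operatorname{Re}\theta}=C\tau.$$

As $D$ is holomorphic, the Schwarz lemma yields $|D(\theta)-D(0)|\le C|\theta|\tau$.

Next, $D_{mj}+D_{jm}=(\gamma_m(t)-\gamma_m(s))\cdot(\gamma_j(t)-\gamma_j(s))$, so $D(0)=\frac12|\gamma(t)-\gamma(s)|^2$. By (5), there is a small real $\theta>0$, independent of $s$ and $t$, with $D(\theta)\ge\tau/C$. The bounds on $\gamma_j$ and $\gamma_j'$ show that $\xi_\theta$ and $\eta_\theta$ are Hölder continuous with exponents $\kappa=\frac12+\theta$ and $1-\kappa$. Multiplying $\eta_\theta$ and $P_\theta$ by a constant gives (6). □

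By rescaling, $[0,1]$ may be replaced in (5) and (6) by any compact interval, and $\gamma$ and $\xi$ may be taken as small as we wish.

## 3 Convexity on Hadamard Manifolds

All convex functions below are geodesically convex and real-valued. A *decomposition* of $f$ is a pair $(g,h)$ as in (1). We write $w\in\partial_\epsilon h(x)$ if

$$h(z)\ge h(x)+\langle w,\log_xz\rangle-\epsilon\qquad\text{for all }z\in M,$$

and $\partial h=\partial_0h$. The following facts are standard (see [3], [24], [25]).

A convex function $h$ is locally Lipschitz, hence differentiable almost everywhere. The map $\partial h$ is locally bounded and has closed graph. Each set $\partial h(x)$ is nonempty, compact and convex, with support function $h'(x;\cdot)$. Thus subdifferentials are determined locally and obey the sum rule.

For $\lambda>0$ and $y\in M$ there is a unique point $x=J^h_\lambda(y)$ with $\lambda^{-1}\log_xy\in\partial h(x)$, and the map $J^h_\lambda$ is nonexpansive. If $h-\mu\rho$ is convex, with $\mu\ge0$, and $w\in\partial h(x)$, then

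$$h(z)\ge h(x)+\langle w,\log_xz\rangle+\tfrac\mu2d^2(x,z).\tag{7}$$

If a family of $C^2$ functions has locally uniformly bounded Hessians, then adding one smooth convex function makes all its members convex. It suffices to add $F\circ\rho$, where $F$ is smooth and convex and $F'$ is positive and grows fast enough. In particular, every $C^2$ function has a decomposition with $C^2$ components.

**Proposition 3** *Let $\Theta$ be convex, and let $O(x,r)$ be the diameter of $\bigcup_{d(x,x')\le r}\partial\Theta(x')$. For each ball $B$ and $r_0>0$ there is $C$ such that $\int_BO(x,r)\,dx\le Cr$ for $0<r\le r_0$.*

*Proof* The function $O(\cdot,r)$ is upper semicontinuous, hence measurable. Work in a large cube in normal coordinates. If $\zeta^\flat$ is the coordinate covector of $\zeta\in\partial\Theta(x)$, then

$$\Theta(x')\ge\Theta(x)+\zeta^\flat\cdot(x'-x)-C|x'-x|^2.$$

So $F=\Theta+C|\cdot|^2$ is convex in the Euclidean sense, with subgradient $\zeta^\flat+2Cx$ at $x$. The vector $\zeta$ is a Lipschitz function of $x$ and this subgradient. It therefore suffices to prove the Euclidean statement for $F$.

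Let $R=2\sqrt n\,r$ and

$$\Delta(x)=\sum_{i=1}^n\big[F(x+Re_i)+F(x-Re_i)-2F(x)\big].$$

Subtract from $F$ a supporting affine function at $x$. The difference lies between $0$ and $\Delta(x)$ on the convex hull of the points $x\pm Re_i$, which contains $B(x,2r)$. Its subgradients on $B(x,r)$ therefore have norm at most $\Delta(x)/r$. Finally, integrating the $i$-th term of $\Delta$ in the direction $e_i$ leaves only boundary terms, bounded by $2\operatorname{Lip}(F)R^2$. So the integral of $\Delta$ over a cube is at most $Cr^2$. □

Call a compact set $Q$ a *box* for $f$ if there are a smooth map $\pi:M\to\mathbb R^{n-1}$ and a compact interval $I$, with $0<|I|\le1$, such that $(\pi,f)$ is a bi-Lipschitz map of $Q$ onto $[-1,1]^{n-1}\times I$. We denote its inverse by $\Phi$.

**Proposition 4** *Let $(g_1,h_1)$ be a decomposition of $f$. If $g_1$ and $h_1$ are differentiable at $x$ and $\nabla f(x)\ne0$, then $x$ has arbitrarily small neighborhoods that are boxes.*

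*Proof* Take normal coordinates $(y,s)\in\mathbb R^{n-1}\times\mathbb R$ at $x$, with last axis along $\nabla f(x)$. Near $x$, all subgradients of $g_1$ and $h_1$ are close to the respective gradients at $x$. So the Lipschitz function $f$ increases in $s$ at rate at least $|\nabla f(x)|/2$ there. Hence, for $(y,t)$ near $(0,f(x))$, the equation $f(y,s)=t$ has a unique small solution $s$, which is Lipschitz in $(y,t)$. Let $\pi$ be a large multiple of $y$. □

Call $\ell\in\mathbb R$ a *barrier* of a decomposition $(g,h)$ if the function $\min\{g,h+\ell\}=g-(f-\ell)_+$ is convex.

All our decompositions come from the following construction. Let $(g_1,h_1)$ be a decomposition of $f$, and let $E\subset M$ be compact and nonempty. Let $\{\phi_e\}_{e\in E}$ be smooth functions, locally uniformly bounded in $C^2$, such that

$$\phi_e(e')+|f(e')-f(e)|\le\phi_{e'}(e')\qquad(e,e'\in E).\tag{8}$$

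Choose a smooth $\psi$ such that every $\psi+\phi_e$ is convex. Given a set $\Lambda$ of $m$ real numbers and $\mu\ge1$, put

$$\varphi=\sup_{e\in E}\{\phi_e+(f-f(e))_+\},\qquad\omega(t)=\sum_{\ell\in\Lambda}(t-\ell)_+,$$

$$h=\mu\rho+\psi+(m+2)h_1+\varphi+\omega\circ f,\qquad g=h+f.\tag{9}$$

**Proposition 5** *The functions $g-\mu\rho$ and $h-\mu\rho$ are convex, and every $\ell\in\Lambda$ is a barrier. If $e\in E$ and $j$ is a one-sided slope of $\omega$ at $f(e)$, then*

$$\nabla(\mu\rho+\psi+\phi_e)(e)+\partial\Theta_j(e)\subset\partial g(e)\cap\partial h(e),\qquad\Theta_j:=(m+2)h_1+(j+1)f.$$

*Proof* For $0\le i\le m+2$, the function $(m+2)h_1+if=(m+2-i)h_1+ig_1$ is convex. Each of $h-\mu\rho$, $g-\mu\rho$ and $g-\mu\rho-(f-\ell)_+$ is a finite-valued supremum of functions $\psi+\phi_e+(m+2)h_1+if+\text{const}$ with such $i$. This proves the first sentence.

By (8), $\varphi(e)=\phi_e(e)$. Therefore $\varphi-\phi_e$ and $\varphi-\phi_e-f$ attain their minima at $e$. So does $\omega\circ f-jf$. Let $q$ be the convex function $\mu\rho+\psi+\phi_e+\Theta_j$. Then $g-q$ and $h-q$ both attain their minima at $e$, and hence $\partial q(e)\subset\partial g(e)\cap\partial h(e)$. □

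## 4 Inexact Proximal Point Algorithm

From now on $0<b\le c$ are fixed. We recall the method of [6].

**Algorithm (IDCPPA-1)**

**Step 1:** Take $x^0\in M$, parameters $c_k\in[b,c]$ and tolerances $\epsilon_k\ge0$.

**Step 2:** Choose $w^k\in\partial_{\epsilon_k}h(x^k)$ and put $y^k=\exp_{x^k}(c_kw^k)$.

**Step 3:** Choose $x^{k+1}$ with $c_k^{-1}\log_{x^{k+1}}y^k\in\partial_{\epsilon_k}g(x^{k+1})$. Stop if $x^{k+1}=x^k$; if not, increase $k$ and go to Step 2.

For $\lambda\in[b,c]$, we say that there is a *$(\lambda,\epsilon)$-step* from $x$ to $x'$ if some $y\in M$ satisfies

$$w:=\lambda^{-1}\log_xy\in\partial_\epsilon h(x),\qquad v:=\lambda^{-1}\log_{x'}y\in\partial_\epsilon g(x').\tag{10}$$

The step is *exact* if $\epsilon=0$. A *run* is a finite or infinite sequence in which $x^{k+1}\ne x^k$ and there is a $(c_k,\epsilon_k)$-step from $x^k$ to $x^{k+1}$. We put $\bar\epsilon_k=\min\{\epsilon_k,1\}$.

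A step from $x$ to $x'$ for $(g,h)$ is the same as a step from $x'$ to $x$ for $(h,g)$. Using $J^g_\lambda$ and $J^h_\lambda$, we see that every point is the start of an exact step and the end of an exact step, for each $\lambda$.

As in [6], adding the two subgradient inequalities and using (2) gives

$$f(x')+c^{-1}d^2(x,x')\le f(x)+2\epsilon.\tag{11}$$

For an exact step of the decomposition (9), inequality (7) also gives

$$f(x')+\mu\,d^2(x,x')\le f(x).\tag{12}$$

**Proposition 6** *Suppose that there are $(\lambda_i,\epsilon_i)$-steps from $x_i$ to $x_i'$, where $\epsilon_i\to0$, $x_i\to x$ and $x_i'\to x$. Then $x\in S$.*

*Proof* Testing the inequality for $w_i$ at distance one from $x_i$ shows that $\{w_i\}$ is bounded. By (4), $v_i-w_i\to0$. So any cluster point of $\{w_i\}$ belongs to $\partial g(x)\cap\partial h(x)$. □

**Proposition 7** *If $\ell$ is a barrier, then $\{f=\ell\}\subset S$, and no exact step from $x$ to $x'$ has $f(x)>\ell>f(x')$.*

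*Proof* Let $q=\min\{g,h+\ell\}$. If $f(x)=\ell$, then $q$ touches both $g$ and $h+\ell$ from below at $x$, so $\partial q(x)\subset\partial g(x)\cap\partial h(x)$.

If $f(x)>\ell>f(x')$, then $\partial h(x)=\partial q(x)$ and $\partial g(x')=\partial q(x')$. An exact step would give $x=J^q_\lambda(y)=x'$, a contradiction. □

**Proposition 8** *Let $h-\rho$ be convex and let $B$ be a closed ball. There is $C$ with the following property. If $x,x'\in B$, $u\in\partial h(x)$, $v\in\partial g(x')\cap\partial h(x')$ and*

$$\epsilon\ge C\,d(x,x')\big(d(x,x')+|u-v|\big),$$

*then there is a $(\lambda,\epsilon)$-step from $x$ to $x'$ for every $\lambda\in[b,c]$.*

*Proof* Put $d=d(x,x')$, $y=\exp_{x'}(\lambda v)$ and $w=\lambda^{-1}\log_xy$. Since $\partial h$ is bounded on $B$, (4) gives $|w-v|\le Cd$. Let $z\in M$ and $r=d(x',z)$. By (7) at $x'$ and the subgradient inequality at $x$,

$$h(z)-h(x)\ge\langle u,\log_xx'\rangle+\langle v,\log_{x'}z\rangle+r^2/2.$$

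By (3),

$$\langle w,\log_xz\rangle\le\langle v,\log_xx'\rangle+\langle v,\log_{x'}z\rangle+Cd(d+r).$$

Subtracting and minimizing over $r$, we get

$$h(z)-h(x)-\langle w,\log_xz\rangle\ge-|u-v|d-Cd^2.$$

Thus $w\in\partial_\epsilon h(x)$, while $v\in\partial g(x')$ by assumption. □

An injective path $\sigma:[0,1]\to M$ is a *track of cost $L$* if there is a $(\lambda,L|t-s|)$-step from $\sigma(s)$ to $\sigma(t)$ for all $s,t$ and all $\lambda\in[b,c]$.

For the decomposition (9), a *plate* is a nonempty set $Q\cap\{f=\ell\}$, where $Q$ is a box and $\ell\in\Lambda$. Two distinct points of a plate are joined by the $\Phi$-image of a segment. This path is Lipschitz and lies in $S$ by Proposition 7. By Proposition 8 it is a track, with cost bounded independently of the two points.

**Proposition 9** *Let $x$ be joined to $x'$ by a concatenation of at least one and at most $\nu$ tracks of cost $L>0$. If the tolerances are positive and $\sum_{k=N}^{N'-1}\bar\epsilon_k\ge\nu(L+1)$, then there is a run along these tracks with $x^N=x$ and $x^{N'}=x'$.*

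*Proof* Split the indices into consecutive blocks, one for each track, so that the sum $T$ of $\bar\epsilon_k$ over each block is at least $L$. This is possible because $\bar\epsilon_k\le1$. At index $k$, advance the parameter of the current track by $\bar\epsilon_k/T$. The required tolerance is at most $\epsilon_k$, and consecutive points differ by injectivity. □

## 5 Necessity of Summable Errors

**Theorem 2** *Let $n\ge4$ and let $f:M\to\mathbb R$ be a nonconstant DC function. There are a decomposition $(g,h)$ of $f$, a compact set $Q$, a point $z\notin S(g,h)$ and numbers $\ell_-<\ell_+$ such that:*

1. *$[\ell_-,\ell_+]\subset f(S)$;*
2. *for all $\{c_k\}\subset[b,c]$ and all positive tolerances with $\sum\epsilon_k=\infty$, some infinite run in $Q$ visits each of $\{z\}$, $\{f=\ell_-\}$ and $\{f=\ell_+\}$ infinitely often.*

*Proof* *Choice of an arc.* Let $(g_1,h_1)$ be any decomposition of $f$. Since $f$ is locally Lipschitz and nonconstant, Proposition 4 applies at some point and gives a box $Q$ with data $\pi,I,\Phi$.

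Regard $\mathbb R^3$ as a subspace of $\mathbb R^{n-1}$. Take $\xi,\eta,P$ from Proposition 2, defined on $I$, with $\xi(I)\subset Y:=[-\frac12,\frac12]^{n-1}$. For $a\in Y$ let

$$\Gamma_a(t)=\Phi(a+\xi(t),t).$$

Then $f(\Gamma_a(t))=t$ and $d(\Gamma_a(s),\Gamma_a(t))\le C_1|t-s|^\kappa$, with $C_1$ independent of $a$.

Let $O$ be as in Proposition 3 for $\Theta=2(g_1+h_1)$, and put

$$H_a(t)=1+\sum_{j\ge0}2^{(1-\kappa)j}\,O\big(\Gamma_a(t),C_12^{-\kappa j}\big).$$

The map $(a,t)\mapsto(a+\xi(t),t)$ preserves measure, and $\Phi$ is bi-Lipschitz. So Proposition 3 gives

$$\int_Y\int_IH_a(t)\,dt\,da\le C+C\sum_{j\ge0}2^{(1-2\kappa)j}<\infty.$$

This is where $\kappa>\frac12$ is needed. Fix $a$ with $H_a\in L^1(I)$, and write $\Gamma=\Gamma_a$ and $H=H_a$.

*The decomposition.* Let $E=\Gamma(I)$ and

$$\phi_{\Gamma(s)}(x)=P(s)+\eta(s)\cdot\big(\pi(x)-a-\xi(s)\big).$$

Condition (8) is exactly (6). Form $\psi$ and $\varphi$ as in Sect. 3, and put

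$$\bar h=\rho+\psi+4h_1+\varphi+f,\qquad\bar g=\bar h+f.$$

These functions are convex, as in the proof of Proposition 5.

Choose an interior point $z$ of $Q$ at which $\bar g$ and $\bar h$ are differentiable. Since $(\pi,f)$ is bi-Lipschitz, $\nabla f(z)\ne0$. Hence $z\notin S(\bar g,\bar h)$, and $f(z)$ is interior to $I$. By Proposition 6, there is a ball $B(z,r)\subset Q$ such that no exact step for $(\bar g,\bar h)$ has both ends in it.

Choose $0<\delta<r^2/c$ with $\ell_\pm:=f(z)\pm\delta\in I$. Define $(g,h)$ by (9), with $\mu=1$ and $\Lambda=\{\ell_-,\ell_+\}$. On the open set $\{\ell_-<f<\ell_+\}$, the functions $g,h$ differ from $\bar g,\bar h$ by a constant. So $z\notin S(g,h)$. Proposition 5 gives $E\subset S(g,h)$, which proves item 1.

*The arc is a track.* For $t\in[\ell_-,\ell_+]$ choose $\zeta(t)\in\partial\Theta(\Gamma(t))$. Since $\Theta=\Theta_1$, Proposition 5 shows that

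$$W(t)=\nabla\big(\rho+\psi+\eta(t)\cdot\pi\big)(\Gamma(t))+\zeta(t)$$

is a common subgradient of $g$ and $h$ at $\Gamma(t)$. Moreover,

$$|W(t)-W(s)|\le C|t-s|^{1-\kappa}+|\zeta(t)-\zeta(s)|.$$

By Proposition 8, there is a step from $\Gamma(s)$ to $\Gamma(t)$ with tolerance

$$C\big(|t-s|+|t-s|^\kappa|\zeta(t)-\zeta(s)|\big).\tag{13}$$

Suppose that $2^{-j-1}<|t-s|\le2^{-j}$. Then $|\zeta(t)-\zeta(s)|\le O(\Gamma(\tau),C_12^{-\kappa j})$ for every $\tau$ between $s$ and $t$. Hence (13) is at most $C\,|\int_s^tH|$. After reparametrization by the normalized primitive of $H$, the arc $\Gamma([\ell_-,\ell_+])$ is a track.

*The loop.* Consider an exact step from $z$ to a point $x_-$. By Proposition 7 and (11),

$$\ell_-\le f(x_-)\le f(z),\qquad d^2(z,x_-)\le c\delta<r^2.$$

If $f(x_-)>\ell_-$, this would also be an exact step for $(\bar g,\bar h)$, contrary to the choice of $r$. So $x_-$ lies on the plate $Q\cap\{f=\ell_-\}$. In the same way, every exact step ending at $z$ starts at a point $x_+$ of the plate $Q\cap\{f=\ell_+\}$.

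We can pass from $x_-$ to $\Gamma(\ell_-)$, then to $\Gamma(\ell_+)$, then to $x_+$, along at most three tracks of a fixed cost $L$. Since $\sum\bar\epsilon_k=\infty$, the indices split into consecutive finite blocks, each with $\sum\bar\epsilon_k\ge3(L+1)+2$. In each block, use the first index for an exact step from $z$ and the last for an exact step to $z$. Proposition 9 fills in the remaining indices. This proves item 2. □

**Corollary 1** *Let $n\ge4$, let $f$ be a nonconstant DC function, and fix $\{c_k\}\subset[b,c]$ and positive tolerances $\{\epsilon_k\}$. The following are equivalent:*

1. *$\sum\epsilon_k<\infty$;*
2. *for every decomposition of $f$, the values $f(x^k)$ converge along every bounded infinite run;*
3. *for every decomposition of $f$, all cluster points of bounded infinite runs are critical.*

*Proof* By Theorem 2, each of items 2 and 3 implies item 1. The converse is [6, Theorem 5]. Indeed, by (11) the bounded sequence $f(x^k)+2\sum_{i\ge k}\epsilon_i$ is nonincreasing. So $f(x^k)$ converges, $d(x^k,x^{k+1})\to0$, and Proposition 6 applies. □

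For smooth objectives the failure can be spread over a prescribed region.

**Theorem 3** *Let $n\ge4$ and $f\in C^2(M)$. Let $K$ be a nonempty compact connected set on which $\nabla f\ne0$, and let $U\supset K$ be open. There are a decomposition of $f$ and a number $L_*$ with the following property. For all $z,z'\in K$, all $\{c_k\}\subset[b,c]$, all positive tolerances and every $N$ with*

$$\sum_{k<N}\bar\epsilon_k\ge L_*,$$

*there is a run in $U$ with $x^0=z$ and $x^N=z'$.*

*Proof* We may assume that $U$ lies in a closed ball $B$ with center $o$ and radius $R$. Fix a decomposition $(g_1,h_1)$ with $C^2$ components. Cover $K$ by the interiors of finitely many boxes $Q_i\subset U$, each interior meeting $K$, with data $\pi_i,I_i,\Phi_i$.

Let $2\alpha=\min_K|\nabla f|$. Choose $r\in(0,1)$ such that, for each $z\in K$, the closed ball $\bar B(z,2r)$ is covered by the boxes and $|\nabla f-\nabla f(z)|\le\alpha$ on it.

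*The decomposition.* Let $\gamma^{(i)}:I_i\to Y=[-\frac12,\frac12]^{n-1}$ satisfy (5), and put

$$\Gamma_i(t)=\Phi_i(a_i+\gamma^{(i)}(t),t),\qquad a_i\in Y.$$

The arc $\Gamma_i$ meets an earlier arc $\Gamma_j$ only if $a_i=\pi_i(\Gamma_j(t))-\gamma^{(i)}(t)$ for some $t$. A $\frac12$-Hölder curve has measure zero in $\mathbb R^{n-1}$, since $n-1\ge3$. So we can choose the $a_i$ successively to make the arcs disjoint.

Let $E$ be their union. By (5) and disjointness, there is $A$ with

$$|f(e)-f(e')|\le A\,d^2(e,e')\qquad(e,e'\in E).$$

Thus the functions $\phi_e=-Ad^2(\cdot,e)$ satisfy (8).

Put $C_0=b^{-1}+C_B(1+R)+\operatorname{Lip}(\nabla\rho|_B)$ and choose

$$0<\delta\le\frac{\alpha r^2}{2+2C_0}.$$

We also take $\delta$ so small that any two boxes with overlapping interiors share a point where $f\in\delta\mathbb Z$. Define $(g,h)$ by (9), with

$$\Lambda=\delta\mathbb Z\cap[\min_Bf-\delta,\ \max_Bf+\delta].$$

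The functions $g-\mu\rho$ and $h-\mu\rho$ do not depend on $\mu$. Let $G$ bound their subgradients on $B$, and fix $\mu\ge\max\{1,G,\delta/r^2\}$.

*Motion between plates.* Consider a subarc of $\Gamma_i$ between consecutive levels of $\Lambda$, and let $j$ be the slope of $\omega$ there. By Proposition 5, the $C^1$ field $\nabla(\mu\rho+\psi+\Theta_j)$ is a common subgradient of $g$ and $h$ along the subarc. By Proposition 8 and (5), the subarc is a track.

Every plate of $Q_i$ meets $\Gamma_i$, and boxes with overlapping interiors have intersecting plates. Since $K$ is connected, there are $\nu$ and $L$ such that any two points of these finitely many plates are joined within $U$ by at least one and at most $\nu$ tracks of cost $L$. If the points coincide, we go out and back within a plate.

*Reaching a plate.* We claim that, for any parameters in $[b,c]$, each $z\in K$ is joined to a plate by a run of at most

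$$N_0=\lceil(2G+C_0\mu)/\alpha\rceil$$

exact steps within $\bar B(z,r)$. If $f(z)\in\Lambda$, no step is needed. Otherwise $\ell<f(z)<\ell+\delta$ for some $\ell\in\Lambda$.

Start with $x^0=z$ and any $w^0\in\partial h(z)$, and take exact steps with the rule

$$w^{k+1}=v^{k+1}-\nabla f(x^{k+1})\in\partial h(x^{k+1}),$$

where $v^{k+1}\in\partial g(x^{k+1})$ is the vector in (10). This is the subgradient update of nonsmooth Bregman methods [26]. If a step leaves the point unchanged, reuse its parameter in the next step; such repetitions are deleted at the end. Stop as soon as $f(x^k)=\ell$.

Write $d_k=d(x^k,x^{k+1})$ and $s_p=\sum_{k<p}d_k$. By Proposition 7 the values never drop below $\ell$, so (12) gives $\mu\sum d_k^2\le\delta$. In particular $d_k\le r$.

Suppose that $p\ge1$ steps have been made and that $s_{p-1}\le r$. Then $s_p\le2r$, so $x^0,\dots,x^p\in\bar B(z,2r)\subset B$. The vectors $u^k=w^k-\mu\nabla\rho(x^k)$ satisfy $|u^k|\le G$, and hence $|w^k|\le(1+R)\mu$. By (4), $|v^{k+1}-w^k|\le(b^{-1}+C_B|w^k|)d_k$. Therefore

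$$|u^{k+1}-u^k+\nabla f(x^{k+1})|\le C_0\mu\,d_k\qquad(k<p).$$

By the choice of $r$, $|\sum_{k=1}^p\nabla f(x^k)|\ge p\alpha$. Summation now gives

$$p\alpha\le2G+C_0\mu s_p.\tag{14}$$

By the Cauchy–Schwarz inequality,

$$s_p^2\le\frac{p\delta}{\mu}\le\frac\delta\alpha(2+2C_0)\le r^2.$$

By induction, $s_p\le r$ for as long as the process continues. Then (14) gives $p\le N_0$, which proves the claim.

The same argument applies to the decomposition $(h,g)$ of $-f$, for which the elements of $-\Lambda$ are barriers. Read backwards, it gives a run of at most $N_0$ exact steps from a plate to $z'$.

*Conclusion.* Let $L_*=2N_0+\nu(L+1)$. Go forward from $z$ to a plate using $c_0,c_1,\dots$, and backward from $z'$ to a plate using $c_{N-1},c_{N-2},\dots$. The unused indices satisfy $\sum\bar\epsilon_k\ge\nu(L+1)$, so Proposition 9 completes the run. □

**Corollary 2** *For the decomposition of Theorem 3, the set $S\cap K$ has volume zero. Nevertheless, for all $\{c_k\}\subset[b,c]$ and all positive nonsummable tolerances, some run in $U$ has every point of $K$ as a cluster point.*

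*Proof* A point of $K$ at which $h$ is differentiable is not critical, since $\nabla g-\nabla h=\nabla f\ne0$ there. For the second assertion, apply Theorem 3 on consecutive blocks of indices, so as to visit each point of a countable dense subset of $K$ infinitely often. □

**Remark 1** All steps constructed above have $v\in\partial g(x')$. Thus the proximal subproblems are solved exactly, and errors enter only through Step 2. The tolerances are assumed positive only to avoid the stopping test.

## 6 Dimensions at Most Three

In this section $f$ is convex or $C^2$. In the second case $\partial f(x)$ stands for $\{\nabla f(x)\}$. We begin with a known Sard-type fact (cf. [27]) and include its proof.

**Proposition 10** *Let $Y\subset\mathbb R^2$ and let $F:Y\to\mathbb R$ satisfy $|F(y)-F(y')|\le A|y-y'|^2$. Then $F(Y)$ has measure zero.*

*Proof* Restricting to bounded pieces and extending $F$ to their closures, we may assume that $Y$ is compact. Coverings by squares show that $F$ maps null sets to null sets. So it suffices to consider the set $Y_0$ of density points of $Y$.

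Fix an integer $m\ge1$ and $y\in Y_0$. If $y'\in Y$ is close enough to $y$, each point $y+\frac im(y'-y)$, $0<i<m$, is within $|y-y'|/m$ of $Y$. Chaining through these nearby points gives

$$|F(y)-F(y')|\le9A|y-y'|^2/m.$$

Let $Y_j\subset Y_0$ consist of the points $y$ for which this holds whenever $y'\in Y$ and $|y-y'|\le1/j$. Coverings by small squares show that $F(Y_j)$ has outer measure at most $18A|Y|/m$. The sets $Y_j$ increase to $Y_0$, so the same bound holds for $F(Y_0)$. Let $m\to\infty$. □

**Proposition 11** *Let $n\le3$, let $f$ be convex or $C^2$, and let $(g,h)$ be any decomposition of $f$. Then $f(\{x\in S:0\notin\partial f(x)\})$ has measure zero.*

*Proof* Fix global coordinates on $M$. Let $\Sigma$ be a hypersurface on which one coordinate has a fixed rational value, and let $B$ be a closed ball with center $o$ and integer radius. Let $Y$ be the set of $y\in\Sigma\cap B$ such that, with $x=J^h_1(y)$ and $w=\log_xy$,

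$$w\pm u/3\in\partial h(x)\qquad\text{for some }u\in\partial f(x).$$

Take $y,y'\in Y$, with data $x,w,u$ and $x',w',u'$. As $J^h_1$ is nonexpansive, $x$ and $x'$ lie in a fixed ball, $d(x,x')\le d(y,y')$ and $|w-w'|\le Cd(y,y')$. Adding the subgradient inequalities for $h$, and then using (3) with $z=x$, we get

$$\tfrac13|\langle u,\log_xx'\rangle|+\tfrac13|\langle u',\log_{x'}x\rangle|\le-\langle w,\log_xx'\rangle-\langle w',\log_{x'}x\rangle\le Cd^2(y,y').$$

Also $f(x)-f(x')\le-\langle u,\log_xx'\rangle+Cd^2(x,x')$, and likewise with the points exchanged. Therefore $|f(x)-f(x')|\le Cd^2(y,y')$. Since $\dim\Sigma\le2$, Proposition 10 shows that $f(J_1^h(Y))$ is null.

Now let $x\in S$ and $0\notin\partial f(x)$. Since $\partial g(x)=\partial h(x)+\partial f(x)$, the set $\partial h(x)$ contains a segment $[w_0,w_0+u]$ with $0\ne u\in\partial f(x)$. The curve $\exp_x(w_0+su)$, $\frac13\le s\le\frac23$, is nonconstant, so it meets some $\Sigma$. Thus $x$ lies in one of the countably many sets $J_1^h(Y)$. □

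**Theorem 4** *Let $n\le3$ and $\epsilon_k\to0$. Let $\{x^k\}$ be a bounded infinite run for any decomposition of $f$. Assume one of the following:*

1. *$f$ is convex;*
2. *$f$ is $C^3$;*
3. *$f$ is $C^2$ and $\nabla f\ne0$ at all cluster points of $\{x^k\}$.*

*Then $\{f(x^k)\}$ converges and every cluster point of $\{x^k\}$ is critical.*

*Proof* Let $X$ be the set of cluster points. The values of $f$ at points of $X$ where $0\in\partial f$ form a null set. In case 1 there is at most one such value, in case 2 this is Morse's theorem [28], and in case 3 there is none. By Proposition 11, $f(X\cap S)$ is null.

Suppose that $\liminf f(x^k)<\limsup f(x^k)$, and choose $t\notin f(X\cap S)$ strictly between these numbers. For infinitely many $k$ we have $f(x^k)\le t<f(x^{k+1})$. Along these indices, (11) gives $d^2(x^k,x^{k+1})\le2c\epsilon_k\to0$. By Proposition 6, a cluster point $x$ of this subsequence belongs to $S$. But $f(x)=t$, a contradiction.

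So $\{f(x^k)\}$ converges. Then (11) gives $d(x^k,x^{k+1})\to0$, and Proposition 6 gives $X\subset S$. □

Thus the assumption $n\ge4$ cannot be lowered in Theorem 2 or in Theorem 3.

## 7 Example

Let $n\ge4$ and $f=d^2(\cdot,o)$, a smooth and strongly convex function. Normalize the curve of Theorem 1 so that $|\gamma(t)|^2\le t/2$, and put

$$\Gamma(t)=\exp_o\Big(\gamma(t),\sqrt{t-|\gamma(t)|^2},0,\dots,0\Big),\qquad0\le t\le1.$$

Then $f(\Gamma(t))=t$. The function $\sqrt{r^2-|y|^2}$ is Lipschitz on the cone $\sqrt2|y|\le r$, so $d^2(\Gamma(s),\Gamma(t))$ is comparable to $|t-s|$.

Apply (9) with $E=\Gamma([0,1])$, $h_1=0$, $\Lambda=\emptyset$, $\mu=1$ and $\phi_e=-Ad^2(\cdot,e)$, where $A$ is large. In $\mathbb R^4$, with $o=0$ and $\psi=A|\cdot|^2$, the result is

$$h(x)=\tfrac12|x|^2+\max_{0\le t\le1}\big\{(|x|^2-t)_++2A\langle x,\Gamma(t)\rangle-At\big\},\qquad g(x)=h(x)+|x|^2.$$

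By Proposition 5, every number in $[0,1]$ is a critical value. In particular, the assertion in [6, Remark 1] that $S$ is a singleton for strongly convex $f$ needs an assumption on the decomposition, such as differentiability of $h$.

By Proposition 8, $\Gamma$ is a track of some cost $L$. So, for positive tolerances, there is a run that starts at the unique minimizer and satisfies

$$f(x^N)=\frac1L\sum_{k<N}\epsilon_k$$

for as long as the right side is at most one. Up to the constant, this attains the bound $f(x^N)\le f(x^0)+2\sum_{k<N}\epsilon_k$ given by (11).
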